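\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Eigenvalue maximization on standardized frames:\\ no spurious local optima below the PhaseLift threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Hung proposed to solve phase retrieval by standardizing the frame and maximizing the leading eigenvalue, either on the PhaseLift feasible set or among rank-$r$ matrices. In their experiments this nonconvex method needed fewer measurements than PhaseLift. In this paper, such a gain is proved for real Gaussian $N\times n$ frames, from every initialization. The leading eigenvalue has no spurious local maximum when $N/n\ge 3$, and the sum of squared eigenvalues has none when $N/n>\pi/(\pi-2)\approx 2.752$. PhaseLift on the same standardized frames fails for $N/n\le 3.2$. The guarantees carry over to the rank-$r$ relaxation, with $r$ independent of $n$ and with stability under arbitrary noise. The constant $\pi/(\pi-2)$ is sharp for the underlying inequality. The main tool is a version of Gordon's min-max theorem for matrices with several columns.
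\end{abstract}

\section{Introduction}
Phase retrieval is the recovery of a signal from the magnitudes of linear measurements, a task that occurs in optics, crystallography and astronomy. Let $\bar x\in\R^n$ be a nonzero signal and let the rows of $A\in\R^{N\times n}$ be the sensing vectors. From $|A\bar x|$ one wants to find $\pm\bar x$, or equivalently the rank-one matrix $\bar x\bar x^\top$.

PhaseLift~\cite{CSV} drops the rank constraint and searches among positive semidefinite matrices. For Gaussian $A$ it is exact when $N/n$ exceeds a large constant~\cite{CL}. Abbasi, Salehi and Hassibi~\cite{ASH} reported a transition at about $N=3n$.

Chen and Hung~\cite{CH} observed that once the columns of $A$ are made orthonormal, all feasible matrices have the same trace. The rank-one solution is then the feasible matrix with the largest leading eigenvalue. They maximized this eigenvalue, on the feasible set and in a rank-$r$ factorization of Burer--Monteiro type~\cite{BM}, and saw recovery at ratios where PhaseLift failed. They also gave an example with a spurious local maximum, and left the empirical success unproved. Yin and Xin~\cite{YX} proposed the related use of the Frobenius norm, again with numerical gains over PhaseLift. Norm maximization without lifting is studied in~\cite{DTL}.

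Several nonconvex losses are known to have no spurious local minima when $N/n$ exceeds a power of $\log n$~\cite{SQW} or an unspecified constant~\cite{LCW}. The closest result is McRae's theorem~\cite{McR} on the rank-$r$ amplitude loss with constant $r$; see also~\cite{CJWX}. That loss is a factorized convex program and the guarantee covers all large $r$, so it can hold only where the convex program is already exact. We know of no earlier proof that a phase retrieval objective on Gaussian frames is free of spurious local optima at a ratio where PhaseLift fails.

In this paper, we give such a proof for the method of Chen and Hung. Section 1 states the failure of PhaseLift and the main inequality, Theorem~\ref{main}. Section 2 proves the inequality and deduces the rank-$r$ result, Theorem~\ref{rankr}. Section 3 proves the negative results. The matrices to be controlled have many columns, whereas Gordon's min-max theorem~\cite{Gor} handles one; see~\cite{MZ} for this obstacle in projection pursuit. The extension that we need is proved in the appendix.

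\subsection{Notation}
For a matrix $Z$, the vector of its row norms is $|Z|$. Products, quotients, square roots and positive parts of vectors are taken entrywise. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the eigenvalues of $X\succeq0$. A Gaussian matrix has independent $N(0,1)$ entries.

Throughout, $A$ is Gaussian, $\bar x$ is fixed independently of $A$, and $n\to\infty$ with $N/n\to\alpha>1$. ``With high probability'' means with probability tending to one. Put
\[
\kappa=1/\alpha,\qquad \beta=\sqrt{1-\kappa},\qquad B=\sqrt{2/\pi}.
\]
Then $\beta>B$ if and only if $\alpha>\pi/(\pi-2)$.

\subsection{Standardized frames and PhaseLift}
Let $A=QR$ with $Q^\top Q=I$. The matrix $Q$ is the \emph{standardized} frame. Put
\[
x_0=R\bar x/\|R\bar x\|,\qquad X_0=x_0x_0^\top,\qquad b=|Qx_0|,\qquad \mathcal A(X)=\diag(QXQ^\top).
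\]
Thus $b$ is the data divided by its norm, and it suffices to recover $X_0$. Every matrix in the feasible set
\[
\mathcal F=\{X\succeq0:\mathcal A(X)=b^2\}
\]
has trace one. Hence PhaseLift via $Q$ succeeds exactly when $\mathcal F=\{X_0\}$. PhaseLift via $A$ minimizes $\tr X$ subject to $X\succeq 0$ and $\diag(AXA^\top)=|A\bar x|^2$. The following is proved in Section~\ref{secfail}.

\begin{prop}\label{fail}
(i) If $\alpha\le3.2$, then with high probability $\mathcal F\ne\{X_0\}$.

(ii) If $\alpha\le3.05$, then with high probability $\bar x\bar x^\top$ is not a minimizer of PhaseLift via $A$.
\end{prop}

\subsection{Reduction of $N/n$ by eigenvalue maximization}
Let $\Phi(X)$ be either $\|X\|_F$ or $\sigma_1(X)$. For $X\succeq0$ with trace one, let $\Gamma$ be $X/\|X\|_F$ in the first case. In the second case, let $\Gamma=vv^\top$, where $v$ is any unit leading eigenvector. Then $\Phi(X')\ge\langle\Gamma,X'\rangle$ for all $X'\succeq 0$, with equality at $X$. Define the overlap, the error, the residual and the slope toward $X_0$ by
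\[
p=x_0^\top Xx_0,\qquad \eps=1-p,\qquad \res=\|\sqrt{\mathcal A(X)}-b\|,\qquad \Delta=\langle\Gamma,X_0-X\rangle.
\]
Note that $p\le\Phi(X)\le1$, that $\Delta\ge-\Phi(X)$, and that $\|X-X_0\|_F^2\le2\eps$.

Chen and Hung noted that a point with $\Delta\ge0$ can move to $X_0$ along a segment without decreasing $\sigma_1$. Our main theorem shows that the slope is positive on all of $\mathcal F\setminus\{X_0\}$.

\begin{thm}\label{main}
Suppose that
\[
\Phi=\|\cdot\|_F\ \text{ and }\ \alpha>\frac{\pi}{\pi-2},\qquad\text{or}\qquad \Phi=\sigma_1\ \text{ and }\ \alpha\ge3.
\]
There are constants $c\in(0,1)$ and $\Lambda>0$, depending only on $\alpha$, such that with high probability
\begin{equation}\label{slope}
\Delta\ge c\,\eps-\Lambda\res^2\qquad\text{for all $X\succeq0$ with $\tr X=1$.}
\end{equation}
\end{thm}

\begin{alg}\label{ascent}
Start from any $X^0\in\mathcal F$. For $k=0,1,2,\ldots$, form $\Gamma^k$ from $X^k$ and let $X^{k+1}$ maximize $\langle\Gamma^k,X\rangle$ over $\mathcal F$.
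\end{alg}

\begin{prop}
If (\ref{slope}) holds, then $X_0$ is the only local maximizer of $\Phi$ on $\mathcal F$. Moreover, Algorithm~\ref{ascent} satisfies $\|X^k-X_0\|_F^2\le 2c^{-1}(1-c)^k$.
\end{prop}
\begin{proof}
For $X\in\mathcal F$ and $0\le t\le 1$, we have $\Phi(X+t(X_0-X))\ge\Phi(X)+tc\eps$. This proves the first claim. Write $\Phi_k,\eps_k$ for the values at $X^k$. Then
\[
1\ge\Phi_{k+1}\ge\langle\Gamma^k,X_0\rangle\ge\Phi_k+c\eps_k\ge\Phi_k+c(1-\Phi_k).
\]
Hence $c\eps_k\le1-\Phi_k\le(1-c)^k$.
\end{proof}

\section{Low rank approaches}
\subsection{Real Gaussian matrices}
We first state the comparison theorem. For $r=1$ it is due to Gordon~\cite{Gor}, with no error term. The proof is given in the appendix.

\begin{thm}\label{gordon}
Fix $r$ and let $N'\le N$. Let $C,D\succeq0$ be $r\times r$ matrices of trace at most one. Let $S\subset\R^{N\times r}$ and $T\subset\R^{N'\times r}$ be nonempty compact sets, with $W^\top W=C$ on $S$ and $U^\top U=D$ on $T$. Let $K,H,H'$ be Gaussian of sizes $N'\times N$, $N\times r$ and $N'\times r$. Then
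\[
\E\min_{W\in S}\max_{U\in T}\langle U,KW\rangle\ge
\E\max_{U\in T}\langle U,H'C^{1/2}\rangle-\E\max_{W\in S}\langle W,HD^{1/2}\rangle-o(\sqrt N),
\]
where the error depends only on $N$ and $r$.
\end{thm}

The min-max on the left is a $1$-Lipschitz function of $K$. Therefore, if the right side exceeds a positive multiple of $\sqrt N$, Gaussian concentration shows that with high probability $KW\ne0$ for every $W\in S$.

Let $z_0=Qx_0$ and $V=\mathrm{range}(A)\cap z_0^\perp$. The vector $z_0$ is a normalized Gaussian vector. Given $z_0$, the space $V$ is a uniformly random subspace of $z_0^\perp$ of codimension $N-n$. Hence we may write $V=z_0^\perp\cap\ker K$, where $K$ is Gaussian with $N'=N-n$ rows and independent of $z_0$.

For $y\in\R^{n\times r}$ put $m=y^\top x_0$ and $C=y^\top y-mm^\top$. Then
\[
Qy=z_0m^\top+W,\qquad W^\top W=C,
\]
and the columns of $W$ lie in $V$. In this section, $g\in\R$ and $h\in\R^r$ are independent standard Gaussians.

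\begin{prop}\label{outer}
Fix $r$, $M$ and $\delta>0$. With high probability,
\[
\beta\|C^{1/2}D^{1/2}\|_*+\lambda\cdot m\le\E\big(|g|\,\|D^{1/2}h+g\lambda\|\big)+(1+\|\lambda\|)\,\|(|Qy|-b)_+\|+\delta
\]
for all $y$ with $\|y\|_F\le1$, all $D\succeq0$ with $\tr D\le1$, and all $\lambda\in\R^r$ with $\|\lambda\|\le M$.
\end{prop}
\begin{proof}
Condition on $z_0$. Fix $m,C,D,\lambda$ and $t\in[0,2]$, and let
\[
S=\{W:\ W^\top W=C,\ W^\top z_0=0,\ \|(|z_0m^\top+W|-b)_+\|\le t\}.
\]
Put $Y=N^{-1/2}HD^{1/2}+z_0\lambda^\top$. For $W\in S$, the Cauchy--Schwarz inequality in each row gives $\langle z_0m^\top+W,Y\rangle\le b\cdot|Y|+t\|Y\|_F$. Take the expectation over $H$ and apply the law of large numbers to $z_0$. If $S$ is nonempty, we get
\[
N^{-1/2}\E\max_{W\in S}\langle W,HD^{1/2}\rangle+\lambda\cdot m\le\E\big(|g|\,\|D^{1/2}h+g\lambda\|\big)+(1+\|\lambda\|)t+o(1).
\]
For $T=\{U:U^\top U=D\}$, we have
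\[
\E\max_{U\in T}\langle U,H'C^{1/2}\rangle=\E\|H'C^{1/2}D^{1/2}\|_*=\sqrt N\big(\beta\|C^{1/2}D^{1/2}\|_*+o(1)\big).
\]
Suppose that the asserted inequality fails with $t$ in place of $\|(|Qy|-b)_+\|$ and $\delta/2$ in place of $\delta$. By Theorem~\ref{gordon}, with high probability no $W\in S$ has its columns in $V$.

Apply this to a fixed, sufficiently fine net of the compact set of parameters $(m,C,D,\lambda,t)$. For a general $y$, write $W=OC^{1/2}$, where $O$ has orthonormal columns in $V$. Replacing $m,C$ by nearby net points and keeping $O$ changes $Qy$ arbitrarily little. The claim follows by uniform continuity.
\end{proof}

\subsection{A bound independent of the rank}
We shall take $D=C$ and $\lambda=m/\sqrt2$. The next estimate bounds the resulting expectation for all $r$ at once.

\begin{prop}\label{norm}
Let $C\succeq0$ and $m\in\R^r$ satisfy $p=\|m\|^2\le0.8$ and $\tr C=\eps=1-p$. Let $(\vartheta,\eta)$ be $(0,0)$ or $(1/4,\,0.0232)$, and put
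\[
\xi=\big(p-\|C+mm^\top\|_F^2-\vartheta\eps^2\big)_+.
\]
Then, with an absolute constant $C_0$,
\[
\E\big(|g|\,\|C^{1/2}h+gm/\sqrt2\|\big)\le B(1+\eta)\eps+p/\sqrt2+C_0\xi.
\]
\end{prop}
\begin{proof}
Let $\tilde\E$ be the expectation with the weight $|g|/B$. Under it, $g^2/2$ is exponential with mean one. Put $Z=\|C^{1/2}h+gm/\sqrt2\|^2$, so that $\tilde\E Z=1$. We must show that
\begin{equation}\label{goal}
1-\tilde\E\sqrt Z\ge \ell_\vartheta(p)-O(\xi),\qquad \ell_\vartheta(p):=(1-\sqrt\pi/2)\,p-\eta(1-p).
\end{equation}

\emph{Step 1: quadrature.} For $z\ge0$,
\[
\frac{1+z}2-\sqrt z=\frac14\int_0^\infty \frac{e^{s(1-z)}-1-s(1-z)}{s^2}\cdot\frac{s^{1/2}e^{-s}}{\Gamma(3/2)}\,ds .
\]
The first factor of the integrand equals $(1-z)^2\int_0^1(1-t)e^{ts(1-z)}dt$, so its fourth derivative in $s$ is nonnegative. Hence the two-point Gauss--Laguerre rule gives a lower bound. Its nodes are $s_{1,2}=(5\mp\sqrt{10})/2$ and its weights are $\frac12\pm\frac1{\sqrt{10}}$. Thus
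\begin{equation}\label{quad}
1-\tilde\E\sqrt Z\ge\sum_{i=1}^2\omega_i\big(e^{k(s_i)}-1\big),\qquad k(s):=\log\tilde\E e^{s(1-Z)},
\end{equation}
where $\omega_{1,2}=(\frac12\pm\frac1{\sqrt{10}})/(4s_{1,2}^2)$. Numerically, $\omega_1\approx0.241686$ and $\omega_2\approx0.0027584$.

\emph{Step 2: the Laplace transform.} By rotation, assume that $C=\diag(c_j)$. Let $\psi(t)=t-\log(1+t)$. Integrating first over $h$ and then over $g$ gives
\[
k(s)=\frac12\sum_j\psi(2sc_j)+sp-\log\Big(1+sp-\sum_j\frac{2s^2c_jm_j^2}{1+2sc_j}\Big).
\]
Put $a=\|C\|_F\ge\max_jc_j$. The inequalities $\psi(t)\ge t^2/(2+2t)$ and $-\log(1-t)\ge t$ yield
\[
k(s)\ge\psi(sp)+\frac{s^2\,(a^2+2m^\top Cm+spa^2)}{(1+2sa)(1+sp)}.
\]
Here $a^2+2m^\top Cm=\|C+mm^\top\|_F^2-p^2\ge\eps(p-\vartheta\eps)_+-\xi$. Let $\zeta\ge0$ solve $\zeta^2+\zeta=s\eps$. Then $s\eps+s^2a^2\ge\zeta(1+2sa)$, and therefore
\[
k(s)\ge k_\vartheta(s,p)-s^2\xi,\qquad k_\vartheta(s,p):=\psi(sp)+\frac{s\,(p-\vartheta\eps)_+}{1+sp}\,\zeta .
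\]
By (\ref{quad}), it remains to prove an inequality in one variable:
\begin{equation}\label{onevar}
G_\vartheta(p):=\sum_i\omega_i\big(e^{k_\vartheta(s_i,p)}-1\big)\ge \ell_\vartheta(p)\qquad\text{for }0\le p\le0.8 .
\end{equation}

\emph{Step 3: concavity.} Let $s\in\{s_1,s_2\}$, $v=1+sp$ and $w=1+2\zeta$. Differentiation gives
\[
\frac{v^2}{s^2}\,\partial_p^2k_0=1-\frac{w-1}v-\frac2w-\frac{2v(v-1)}{w^3}.
\]
If $v\le w$, this is at most $-1/w$. If $v>w$, then $w^2+4v=5+4s$ forces $1\le w<3.1$, and the expression is at most $1-(4w-2)/w^2<0$. So $k_0$ is concave in $p$.

For $p\ge0.2$, we have $k_{1/4}=k_0-s\eps\zeta/(4v)$. Both $\eps\zeta$ and $1/v$ are nonnegative, increasing and convex in $\eps$. Hence $k_{1/4}$ is concave on $[0.2,1]$.

\emph{Step 4: evaluation.} On an interval $[p',p]$ of concavity, bound $k_\vartheta$ below by its chord, and the exponential below by its tangent at $k_\vartheta(s_i,p')$. This gives an affine minorant of $G_\vartheta$. It equals $G_\vartheta(p')$ at $p'$, and its value at $p$ is
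\[
G_\vartheta^-(p)=\sum_i\omega_i\Big(e^{k_\vartheta(s_i,p')}\big(1+k_\vartheta(s_i,p)-k_\vartheta(s_i,p')\big)-1\Big).
\]
Since $\ell_\vartheta$ is affine, it suffices to compare the endpoint values, from left to right. In the table, $p'$ is the preceding node, starting from $p'=0$, where $k_0=0$. The values of $G^-_\vartheta$ are rounded down and those of $\ell_\vartheta$ are rounded up.
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$p$&0.2&0.4&0.6&0.7&0.8\\ \hline
$k_0(s_1,p)$&.09153&.16073&.21380&.23464&.25123\\
$k_0(s_2,p)$&.8373&1.3732&1.8299&2.0360&2.2222\\
$G_0^-(p)$&.0244&.0485&.0703&.0818&.0912\\
$\ell_0(p)$&.0228&.0456&.0683&.0797&.0911\\ \hline
$k_{1/4}(s_1,p)$&.01507&.12091&.19687&.22520&.24703\\
$k_{1/4}(s_2,p)$&.2195&1.1075&1.7267&1.9793&2.1967\\
$G_{1/4}^-(p)$&--&.0333&.0625&.0775&.0891\\
$\ell_{1/4}(p)$&.0042&.0316&.0590&.0727&.0864\\ \hline
\end{tabular}
\end{center}
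The remaining case is $\vartheta=1/4$ on $[0,0.2]$. There $k_{1/4}=\psi(sp)$, so $G_{1/4}$ is convex, and its left derivative at $0.2$ is less than $0.05$. The slope of $\ell_{1/4}$ exceeds $0.13$, and $G_{1/4}(0.2)>0.0043>\ell_{1/4}(0.2)$. This proves (\ref{onevar}), and hence (\ref{goal}).
\end{proof}

\subsection{Recoverability}
\begin{proof}[Proof of Theorem~\ref{main}]
Write $\sigma_j=\sigma_j(X)$ and let $v$ be a unit leading eigenvector, the one used in $\Gamma$ if $\Phi=\sigma_1$. Put
\[
d=p-\|X\|_F^2,\qquad d'=p-\sigma_1^2-(1-\sigma_1)^2=2\sigma_1(1-\sigma_1)-\eps\le d .
\]
If $\Phi=\|\cdot\|_F$, then $\Delta=d/\|X\|_F$. If $\Phi=\sigma_1$, then $\Delta=(v\cdot x_0)^2-\sigma_1$ and
\[
p\le\sigma_2+(\sigma_1-\sigma_2)(v\cdot x_0)^2=\sigma_1^2+\sigma_2(1-\sigma_1)+(\sigma_1-\sigma_2)\Delta .
\]
In the latter case $(\sigma_1-\sigma_2)\Delta\ge d'$. Also $(\sigma_1-\sigma_2)\Delta\ge d-\eps^2/4$, because $\sigma_2(1-\sigma_1-\sigma_2)\le(1-\sigma_1)^2/4\le\eps^2/4$.

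Take $\vartheta=0$ for the Frobenius norm and $\vartheta=1/4$ for $\sigma_1$. In both cases we obtain
\begin{equation}\label{reduce}
\Delta\ge d-\vartheta\eps^2\ \text{ if $d>\vartheta\eps^2$},\qquad \Delta\ge\min(d',2d')\ \text{ if $p\ge3/4$}.
\end{equation}
The assumption on $\alpha$ gives $\beta>B(1+\eta)$, with $\eta$ as in Prop.~\ref{norm}. Indeed, for $\alpha\ge3$ we have $\beta/B\ge\sqrt{\pi/3}>1.0233$.

Let $x=\sqrt{\sigma_1}\,v$, with the sign chosen so that $m_1=x\cdot x_0\ge0$. Write $Qx=m_1z_0+w$ with $w\in V$, and put $\tau=\|w\|$. Since $xx^\top\preceq X$,
\begin{equation}\label{top}
\sigma_1=m_1^2+\tau^2,\qquad 1-2\eps\le m_1^2\le p,\qquad \|(|Qx|-b)_+\|\le\res .
\end{equation}
We consider three ranges of $p$.

\emph{Range 1: $\eps\le\eps_0$, for a small absolute constant $\eps_0$.} Let $s$ be the sign vector of $z_0$. A unit vector $u$ with $\|(su)_+\|\le1/20$ satisfies $u\cdot H\le\|(-sH)_+\|+\|H\|/20$ for every $H\in\R^N$. For Gaussian $H$, the mean of the right side is at most $(1/\sqrt2+1/20)\sqrt N$. Since $1/\sqrt2+1/20<\beta$, Theorem~\ref{gordon} with $r=1$ shows that with high probability $V$ contains no such $u$.

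Now $sw\le(|Qx|-b)+(1-m_1)b$ entrywise, so (\ref{top}) gives $\tau\le20(\res+2\eps)$. Using $1-\eps\le\sigma_1\le1$ and $1-\sigma_1\ge\eps-\tau^2$, we get
\[
d'\ge\eps-2\eps^2-2\tau^2\ge\eps/2-1600\,\res^2
\]
if $\eps_0$ is small enough. Together with (\ref{reduce}), this proves (\ref{slope}) in this range.

In the other two ranges it suffices to find $\delta_0>0$ such that, with high probability, $\res\le\delta_0$ implies $\Delta\ge\delta_0$. Indeed, if $\res>\delta_0$, then $\Delta\ge-1\ge1-2\res^2/\delta_0^2$.

\emph{Range 2: $0.798\le p\le1-\eps_0$.} For $0<\phi\le\pi/2$ define
\[
\mu(\phi)=1-\frac{2\phi-\sin2\phi}\pi,\qquad \Sigma(\phi)=\mu(\phi)^2+B^2\sin^4\phi,\qquad f(\phi)=\frac{B^2\sin^4\phi}{1-\mu(\phi)^2}.
\]
The function $\mu$ decreases from $1$ to $0$. The function $\Sigma$ decreases, because
\[
\Sigma'=-\tfrac8\pi\sin^2\phi\,(\mu-\sin\phi\cos\phi)\qquad\text{and}\qquad \mu\ge\tfrac4\pi\sin\phi\cos\phi .
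\]
The function $f$ increases on $(0,\pi/4]$. Indeed, $1/(1+\mu)$ increases, while $\sin^4\phi$ and $1-\mu$ vanish at $0$ and their derivatives have the increasing ratio $\pi\sin\phi\cos\phi$. At $\phi=0.65$ we have $\mu^2<0.798$, $\Sigma>0.882$ and $f<0.422$. Define $\phi_p$ by $\mu(\phi_p)^2=p$. Then $\phi_p<0.65$, and hence
\begin{equation}\label{mid}
2\Sigma(\phi_p)(1-\Sigma(\phi_p))-\eps=\eps\big(2\Sigma(\phi_p)(1-f(\phi_p))-1\big)\ge\eps_0/60 .
\end{equation}

Choose $\phi\ge\phi_p$ with $\mu(\phi)=m_1$. Apply Prop.~\ref{outer} with $r=1$, $y=x$, $D=1$ and $\lambda=\cot\phi$, which is bounded in terms of $\eps_0$. Since
\[
\E|g(h+\lambda g)|=B^2(1+\lambda\arctan\lambda)=\lambda\mu(\phi)+B^2\sin^2\phi
\]
and $\beta>B$, we get $\tau\le B\sin^2\phi+O(\res+\delta)$. Therefore $\sigma_1\le\Sigma(\phi_p)+O(\res+\delta)$. The function $2t(1-t)$ decreases for $t\ge1/2$, so (\ref{mid}) gives $d'\ge\eps_0/60-O(\res+\delta)$. By (\ref{reduce}), this suffices when $\delta$ and $\delta_0$ are small.

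\emph{Range 3: $p\le0.798$.} We first reduce the rank. Let $y=r^{-1/2}X^{1/2}\Xi$, where $\Xi$ is an $n\times r$ Gaussian matrix. Then
\[
\E\|yy^\top-X\|_F^2,\qquad \E(\|y\|_F^2-1)^2,\qquad \E\big\||Qy|-\sqrt{\mathcal A(X)}\big\|^2
\]
are all at most $2/r$. After normalization, there is thus a $y\in\R^{n\times r}$ with $\|y\|_F=1$ such that $p,d,\res$ change by $O(r^{-1/2})$ when $X$ is replaced by $yy^\top$. For large $r$ the new overlap is at most $0.8$.

Apply Prop.~\ref{outer} to $y$ with $D=C$ and $\lambda=m/\sqrt2$. Its left side is $\beta\tr C+\|m\|^2/\sqrt2$. Bound its right side by Prop.~\ref{norm}, noting that $\|C+mm^\top\|_F=\|yy^\top\|_F$. Returning to $X$, we obtain
\[
\tfrac15\big(\beta-B(1+\eta)\big)\le C_0\,(d-\vartheta\eps^2)_++2\res+\delta+O(r^{-1/2}),
\]
with absolute constants. The left side is positive. Fix $r$ large and $\delta,\delta_0$ small. Then $\res\le\delta_0$ forces $d-\vartheta\eps^2\ge\delta_0$, and (\ref{reduce}) completes the proof.
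\end{proof}

\subsection{Local minimizers with rank $r$}
For possibly noisy data $\tilde b\ge0$, consider
\begin{equation}\label{loss}
L(y)=\frac12\big\||Qy|-\tilde b\big\|^2-\gamma\sqrt{\Phi(yy^\top)},\qquad y\in\R^{n\times r}.
\end{equation}
For $\Phi=\sigma_1$, the last term rewards the leading singular value of $y$, and (\ref{loss}) is the rank-$r$ objective of~\cite{CH}. Following~\cite{McR}, call $y$ \emph{second-order critical} if
\[
\liminf_{y'\to y}\frac{L(y')-L(y)}{\|y'-y\|_F^2}\ge0 .
\]
Every local minimizer has this property.

\begin{thm}\label{rankr}
Let $\Phi$ and $\alpha$ be as in Theorem~\ref{main}. There is $\gamma_0>0$, depending only on $\alpha$, such that the following holds with high probability. Let $0<\gamma\le\gamma_0$, $r\ge1+6/(c\gamma)$ and $\|\tilde b-b\|\le1$. Then every second-order critical point $y$ of $L$ is nonzero and satisfies
\[
\Big\|\frac{yy^\top}{\|y\|_F^2}-X_0\Big\|_F\le\sqrt{\frac8{c\gamma}}\;\|\tilde b-b\| .
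\]
If $\tilde b=b$, then $yy^\top=(1+\gamma)^2X_0$.
\end{thm}
\begin{proof}
The origin is not critical, since $L$ decreases linearly from it. Put $\theta=\|y\|_F$, $X=yy^\top/\theta^2$ and $a=\sqrt{\mathcal A(X)}$. Let $q_i^\top$ be the rows of $Q$. The function
\[
\tilde L(y')=\frac12\|y'\|_F^2-\sum_i\tilde b_i\|q_i^\top y'\|-\gamma\|\Gamma^{1/2}y'\|_F+\frac12\|\tilde b\|^2
\]
majorizes $L$ and equals it at $y$. So $y$ is second-order critical for $\tilde L$.

If $\tilde b_i>0$, then $a_i>0$. Otherwise $\tilde L(y+t\dot y)+\tilde L(y-t\dot y)-2\tilde L(y)$ would be negative of order $t$ whenever $q_i^\top\dot y\ne0$. Hence $\tilde L$ is smooth near $y$. Omitting the terms with $\tilde b_i=0$, the first-order condition is $Sy=0$, where
\[
S=I-\theta^{-1}\Big(Q^\top\diag(\tilde b/a)Q+\gamma\,\Gamma/\sqrt{\Phi(X)}\Big).
\]
In particular $\langle S,X\rangle=0$, that is, $\theta=\tilde b\cdot a+\gamma\sqrt{\Phi(X)}$. Thus $\theta\le3$ if $\gamma\le 1$.

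Next we sum the Hessian over the directions $ue_j^\top$, $j=1,\ldots,r$, as in~\cite{McR}. For a function $\|Py\|_F$, this sum is
\[
\frac{r\|Pu\|^2}{\|Py\|_F}-\frac{\|(Py)^\top Pu\|^2}{\|Py\|_F^3}\ge\frac{(r-1)\|Pu\|^2}{\|Py\|_F}.
\]
The second-order condition therefore gives $I+(r-1)S\succeq0$. The component of $x_0$ orthogonal to the range of $y$ has squared norm at most $\eps$. Since $Sy=0$, it follows that
\begin{equation}\label{soc}
\frac{3\eps}{r-1}\ge-\theta\,x_0^\top Sx_0=\sum_i\tilde b_i\Big(\frac{b_i^2}{a_i}-a_i\Big)+\frac{\gamma\Delta}{\sqrt{\Phi(X)}} .
\end{equation}
The sum is at least $2\tilde b\cdot(b-a)\ge\res^2-2\|\tilde b-b\|\res$, because $a$ and $b$ are unit vectors.

We claim that $\Delta/\sqrt{\Phi(X)}\ge c\eps-\Lambda'\res^2$, where $\Lambda'=(2+2/c)\Lambda$. This follows at once from (\ref{slope}) if $\Delta\ge0$. If $\Delta<0$, then $c\eps\le\Lambda\res^2$. The quotient is then at least $2\Delta$ when $\eps\le1/2$, and at least $-1\ge-2\eps$ otherwise. Both bounds give the claim.

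Take $\gamma_0=\min(1,1/(2\Lambda'))$. Then (\ref{soc}) yields
\[
c\gamma\eps/2\le2\|\tilde b-b\|\res-\res^2/2\le2\|\tilde b-b\|^2 .
\]
This is the asserted bound. If $\tilde b=b$, then $X=X_0$ and $\theta=1+\gamma$.
\end{proof}

\section{Failure results}\label{secfail}
\subsection{Weighted Gaussian frames}
By rotation and scaling, assume that $\bar x=e_1$, and write $A=[g,G]$ with $g\in\R^N$. Changing the signs of rows, we may also assume that $g>0$. The matrix $G$ remains Gaussian and independent of $g$. Let $G_J$ consist of its rows with indices in $J$.

We use the Marchenko--Pastur theorem with signed weights~\cite{SB}. Let $\tilde G$ be Gaussian of size $N\times\lfloor\kappa'N\rfloor$. Suppose that the empirical law of a bounded deterministic vector $y$ converges to the law of a variable $\mathsf y$. Then the spectral distribution of $N^{-1}\tilde G^\top\diag(y)\tilde G$ converges to a law whose Stieltjes transform $\mathsf m$ satisfies
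\begin{equation}\label{MP}
z=-\frac1{\mathsf m(z)}+\E\frac{\mathsf y}{1+\kappa'\mathsf y\,\mathsf m(z)}.
\end{equation}

\begin{prop}\label{edge}
Fix $0<\kappa'<\kappa$, $M\ge1$ and $\delta>0$. With high probability, the following holds for all $y_0\in[-M,M]$, $y\in[-M,M]^N$ and $J$ with $|J|\le n-1-\kappa'N$ and $y_J=0$. If the form $y_0I+N^{-1}G^\top\diag(y)G$ has at most one negative eigenvalue on $\ker G_J$, then
\[
\lambda y_0+N^{-1}y\cdot s\ge-\delta
\]
for all $\lambda\in[0,M]$ and $s\in[0,M]^N$ with $N^{-1}\sum_i(\sqrt{s_i}-\sqrt\lambda)^2\le\kappa'\lambda$.
\end{prop}
\begin{proof}
Round $y_0,y$ upward to multiples of $\delta/(4M)$. This preserves the hypothesis, costs at most $\delta/2$ in the conclusion, and leaves $e^{O(N)}$ triples $(y_0,y,J)$. Consider a triple that violates the conclusion with $\delta/2$. It suffices to show, uniformly over such triples, that the hypothesis and the event $\|G\|\le3\sqrt N$ hold together with probability $e^{-\Omega(N^2)}$.

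If this were false, it would fail along a subsequence on which $y_0$ and $\lambda$ converge and the empirical law of $(y_i,s_i)$ converges to that of some $(\mathsf y,\mathsf s)$. Condition on $G_J$ and restrict to a subspace of $\ker G_J$ of dimension $\lfloor\kappa'N\rfloor$. This gives the matrix in (\ref{MP}).

Suppose that its limiting law is supported in $[-y_0,\infty)$. For real $z<-y_0$ put $\chi=\kappa'\mathsf m(z)>0$ and $\mathsf d=1+\chi\mathsf y$. The variable $\mathsf y$ has finitely many values, so (\ref{MP}) shows that $\mathsf d$ never vanishes. As $z\to-\infty$ we have $\chi\to0$, and hence $\mathsf d>0$. Equation (\ref{MP}) reads $-\chi z=\kappa'-1+\E\,\mathsf d^{-1}$. Thus
\[
\chi(-\lambda z+\E\,\mathsf{ys})=\kappa'\lambda+\E(\lambda/\mathsf d+\mathsf{ds}-\lambda-\mathsf s)\ge\kappa'\lambda-\E(\sqrt{\mathsf s}-\sqrt\lambda)^2\ge0 .
\]
Letting $z\to-y_0$ contradicts the violation.

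So the limiting law has mass below $-y_0$. Choose a smooth compactly supported $f\ge0$ that lives below $-y_0$ and has positive integral. Then $\tr f(N^{-1}\tilde G^\top\diag(y)\tilde G)$ has median of order $N$, whereas it is $O(1)$ under the hypothesis. It is $O(1)$-Lipschitz in the Frobenius norm on the convex set $\|\tilde G\|\le3\sqrt N$. Gaussian concentration, applied to a Lipschitz extension, gives the bound $e^{-\Omega(N^2)}$.
\end{proof}

\subsection{PhaseLift failure}
\begin{proof}[Proof of Prop.~\ref{fail}]
In both cases, success implies that there is $(y_0,y)\ne0$ such that
\begin{equation}\label{cert}
Y=y_0I+N^{-1}A^\top\diag(y)A\succeq0,\qquad Ye_1=0,
\end{equation}
with $y_0=0$ in case (i). Indeed, in case (i) there is no positive definite feasible matrix, so $g^2$ lies on the boundary of the cone $\{\diag(AXA^\top):X\succeq0\}$. In case (ii), $(g^2,1)$ lies on the boundary of the cone $\{(\diag(AXA^\top),\tr X):X\succeq0\}$. A supporting hyperplane gives (\ref{cert}).

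Put $w=yg$. Then $G^\top w=0$ and $y_0=-w\cdot g/N$. So $w\ne0$, and we normalize $\|w\|=\sqrt N$.

Let $\mathsf g$ be the absolute value of a standard Gaussian, let $\mathsf h$ be an independent standard Gaussian, and put $\varphi=(1+\sqrt{\mathsf g}+\frac35\mathsf h)^2$. From $\E\,\mathsf g^{t}=2^{t/2}\Gamma(\frac{t+1}2)/\sqrt\pi$ we find
\[
\E\varphi^2\approx21.3402,\quad \E\,\mathsf g\varphi\approx3.8052,\quad \E\,\mathsf h\varphi\approx2.1866,\quad \E\sqrt{\mathsf g\varphi}\ge\E(\sqrt{\mathsf g}+\mathsf g)>1.62 .
\]
Take $(\kappa',\lambda,\lambda')=(0.311,\,5.5,\,3.8)$ in case (i) and $(0.326,\,4.2,\,4.2)$ in case (ii). Then $\kappa'<\kappa$ and
\begin{equation}\label{two}
\E(\sqrt{\mathsf g\varphi}-\sqrt\lambda)^2<\kappa'\lambda,\qquad \E(\varphi-\lambda'\mathsf g-3.2\,\mathsf h)^2<3.2^2\kappa'.
\end{equation}
Replace $\varphi$ by $\min(\varphi,M)$, and by zero when $\mathsf g\notin[1/M,M]$. For large $M$, (\ref{two}) persists and $\mathbb P(\mathsf g<1/M)<(\kappa-\kappa')/2$.

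Let $\mathcal C$ be the set of $u\in[0,M]^N$ that vanish where $g_i\notin[1/M,M]$ and satisfy $N^{-1}\sum_i(\sqrt{g_iu_i}-\sqrt\lambda)^2\le\kappa'\lambda$. Fix $\delta>0$ and take $M'$ much larger than $M$. Let $J=\{i:g_i<1/M\text{ or }y_i>M'\}$. Put $\tilde y_i=0$ on $J$ and $\tilde y_i=\max(y_i,-M')$ elsewhere.

If $g_i\ge1/M$ and $|y_i|>M'$, then $|w_i|>M'/M$. Hence $J$ is small enough for Prop.~\ref{edge}, and $|\tilde y\cdot(gu)-w\cdot u|\le NM^2/M'\le\delta N$ for $u\in\mathcal C$. By (\ref{cert}), the form with weights $(y_0,\tilde y)$ is positive semidefinite on $\ker G_J$. Also $\lambda y_0=-\lambda'w\cdot g/N$ in both cases. Prop.~\ref{edge}, with the bound $M'$ and $s=gu$, now gives
\begin{equation}\label{cone}
w\cdot(u-\lambda'g)\ge-2\delta N\qquad\text{for all }u\in\mathcal C .
\end{equation}

The set of $w$ of norm $\sqrt N$ satisfying (\ref{cone}) depends only on $g$. Let $H\in\R^N$ be Gaussian. With high probability, the vector $u_i=\varphi(g_i,H_i)$ belongs to $\mathcal C$. Then every such $w$ satisfies
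\[
-3.2\,w\cdot H\le\sqrt N\,\|u-\lambda'g-3.2H\|+2\delta N\le(3.2\sqrt{\kappa'}+2\delta)N .
\]
So the corresponding set of unit vectors has Gaussian width at most $(\sqrt{\kappa'}+\delta)\sqrt N$. Choose $\delta<\sqrt\kappa-\sqrt{\kappa'}$. Theorem~\ref{gordon} with $r=1$ and $K=G^\top$ shows that with high probability this set misses $\ker G^\top$. Hence (\ref{cert}) has no solution.
\end{proof}

\subsection{The constant $\pi/(\pi-2)$}
\begin{prop}\label{sharp}
Let $\alpha<\pi/(\pi-2)$ and $\delta>0$. With high probability there is $X\succeq0$ with $\tr X=1$, $p=0$ and $\res\le\delta$. Consequently (\ref{slope}) fails for both choices of $\Phi$ and all constants $c,\Lambda>0$.
\end{prop}
\begin{proof}
Let $G'=(I-z_0z_0^\top)G$, whose range is $V$. Suppose that $y\in[-1,1]^N$ and $G'^\top\diag(y)G'\succeq0$. Then $G^\top\diag(y)G$ has at most one negative eigenvalue.

For $\lambda=\pi/2$ we have $\E(\mathsf g-\sqrt\lambda)^2=(1-2/\pi)\lambda<\kappa\lambda$. Apply Prop.~\ref{edge} with $y_0=0$, $J=\emptyset$ and $s=\min(g^2,M)$ for large $M$. For any fixed $\delta'>0$, we get $y\cdot g^2\ge-\delta'N$ for all such $y$. By duality, the $\ell_1$ distance from $g^2$ to the cone $\{\diag(G'X'G'^\top):X'\succeq0\}$ is at most $\delta'N$.

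Write $G'X'G'^\top=\|g\|^2QXQ^\top$ for a nearest point. Then $Xx_0=0$ and
\[
\|\sqrt{\mathcal A(X)}-b\|^2\le\|\mathcal A(X)-b^2\|_1\le2\delta'.
\]
Normalizing the trace and taking $\delta'$ small proves the first claim. For this $X$ we have $\eps=1$ and $\Delta<0$.
\end{proof}

\subsection{Conclusions}
On standardized real Gaussian frames, eigenvalue maximization recovers the signal at ratios where the convex relaxation does not, and it needs no special initialization. At $N=3n$, for instance, both forms of PhaseLift fail. Yet every local minimizer of the objective of Chen and Hung, with a suitable constant $\gamma$ and constant rank, gives the signal.

These are statements about all local optima. Other methods are known to work with fewer measurements, including message passing~\cite{BKMMZ} and, for nearly exact data, lattice reduction~\cite{AHSS}. We have not treated complex frames, and we have not reached the ratio $N=2n-1$ used in the experiments of~\cite{CH}. Prop.~\ref{sharp} shows that inequality (\ref{slope}) cannot reach that ratio. It does not show that spurious local optima exist there.

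\appendix
\section{Gordon's theorem for several columns}
Gordon's interpolation fails for $r>1$ only because the overlap $W^\top W'$ need not be symmetric. We make it symmetric by a small random perturbation. The perturbation method goes back to Ghirlanda and Guerra~\cite{GG}, and Step 1 below is the standard argument from~\cite[Ch.~3]{PanB}. The symmetry of overlaps in vector spin glasses is due to Panchenko~\cite{Pan}, who derived it from ultrametricity. Here it follows from two moment identities.

Let $S$ be a finite set of $N\times r$ matrices with $\|W\|_F\le1$. For $i<j$, let $L_{ij}W=W(e_ie_j^\top-e_je_i^\top)$ and
\[
R_{ij}(W,W')=\langle L_{ij}W,W'\rangle=(W^\top W')_{ij}-(W^\top W')_{ji}.
\]
To each $i<j$ associate two pairs $(f,L)$: the map $f(W)=W$ with $L=L_{ij}$, and the map $f(W)=W\otimes W$ with $L=L_{ij}\otimes L_{ij}$. The kernel $k(W,W')=\langle Lf(W),f(W')\rangle$ is then $R_{ij}$ or $R_{ij}^2$. In both cases $k(W,W)=0$, $\|f\|\le1$ and $\|L\|\le1$. Index all these pairs by $l$, and put
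\[
\mathcal H(W)=a\sum_l\langle G_l,(I+u_lL_l)f_l(W)\rangle,\qquad a=N^{2/5}.
\]
Here the $G_l$ are Gaussian, the $u_l$ are uniform on $[0,N^{-1/10}]$, and all are independent. We write $\E$ for the expectation with $u$ fixed and $\E_u$ for the average over $u$.

\begin{prop}\label{sym}
Suppose that each $\mathcal H_0(W)$, $W\in S$, is a $C_1\sqrt N$-Lipschitz function of a common Gaussian vector independent of $\mathcal H$. Let $\nu(\cdot)$ be the average over independent samples $W^1,W^2,\ldots$ from the probability measure on $S$ proportional to $e^{\mathcal H_0+\mathcal H}$. Then
\[
\E_u\E\,\nu\big(R_{ij}(W^1,W^2)^2\big)\to0,
\]
at a rate depending only on $r$ and $C_1$.
\end{prop}
\begin{proof}
\emph{Step 1.} Fix $l$ and put $Y(W)=\langle G_l,L_lf_l(W)\rangle$. Regard $\Psi=\log\sum_We^{\mathcal H_0+\mathcal H}$ as a convex function of $t=u_l\in[-1,1]$. Then
\[
\Psi'=a\,\nu(Y),\qquad \Psi''=a^2\nu\big((Y-\nu(Y))^2\big).
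\]
Gaussian integration by parts gives $|\E\Psi'|\le4a^2$. Gaussian concentration gives $\E|\Psi-\E\Psi|=O(\sqrt N)$. Integrating $\E\Psi''$, we obtain $\E_u\E\,\nu|Y-\nu(Y)|=O(N^{1/20})$. By convexity, with $\delta=N^{-1/5}$,
\[
|\Psi'(t)-\E\Psi'(t)|\le\E\Psi'(t+\delta)-\E\Psi'(t-\delta)+\frac1\delta\sum_{q=-1}^1|\Psi-\E\Psi|(t+q\delta).
\]
The right side has average $O(a^2\delta N^{1/10}+\sqrt N/\delta)=O(a^2N^{-1/10})$. Altogether,
\begin{equation}\label{conc}
\E_u\E\,\nu|Y-\E\nu(Y)|=O(aN^{-1/10}).
\end{equation}

\emph{Step 2.} Write $k^{12}=k(W^1,W^2)$, and similarly for other pairs. The covariance of $Y(W)$ and $\mathcal H(W')$ is $a\,k(W,W')+O(aN^{-1/10})$, and $k^{11}=0$. Integration by parts therefore gives, up to $O(aN^{-1/10})$,
\[
\E\nu(Y)=-a\,\E\nu(k^{12}),\qquad \E\nu\big(k^{12}Y(W^1)\big)=a\,\E\nu\big(k^{12}(k^{12}-2k^{13})\big).
\]
With (\ref{conc}), this yields
\begin{equation}\label{gg}
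\E_u\Big|\E\nu\big((k^{12})^2-2k^{12}k^{13}\big)+\big(\E\nu(k^{12})\big)^2\Big|\to0 .
\end{equation}

\emph{Step 3.} Put $x=R_{ij}(W^1,W^2)$, $y=R_{ij}(W^2,W^3)$ and $z=R_{ij}(W^3,W^1)$. The kernel $R_{ij}$ is antisymmetric, so $\nu(x)=0$. Thus (\ref{gg}) with $k=R_{ij}$ gives
\[
\E_u\E\nu\big((x+y+z)^2\big)=3\,\E_u\E\nu(x^2+2xz)\to0 .
\]
The polynomial $x^4+y^4+z^4-2(x^2y^2+y^2z^2+z^2x^2)$ is divisible by $x+y+z$, and all variables are bounded. Hence $\E_u|\E\nu(x^4-2x^2z^2)|\to0$. Now (\ref{gg}) with $k=R_{ij}^2$ gives $\E_u(\E\nu(x^2))^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gordon}]
Replace $S$ and $T$ by $\delta$-nets contained in them. This changes both sides by $O(\delta\sqrt N)$, and the nets have at most $(3/\delta)^{Nr}$ points. Take $K,H,H'$ independent. For $0\le t\le1$ put
\[
x^t_{WU}=\sqrt t\,\langle U,KW\rangle+\sqrt{1-t}\,\big(\langle U,H'C^{1/2}\rangle+\langle W,HD^{1/2}\rangle\big).
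\]
A direct computation gives
\begin{equation}\label{cov}
\frac d{dt}\E\,x^t_{WU}x^t_{W'U'}=\langle C-W^\top W',\,D-U^\top U'\rangle-\langle C,D\rangle .
\end{equation}
Let $\theta=\theta_0\sqrt N$ and define the smoothed min-max
\[
F(x)=-\frac1\theta\log\sum_{W}e^{\mathcal H(W)}\Big(\sum_Ue^{\theta x_{WU}}\Big)^{-1}.
\]
It differs from $\min_W\max_Ux_{WU}$ by at most $(\log|S|+\log|T|+\max|\mathcal H|)/\theta$. Since $\E\max|\mathcal H|=O_\delta(N^{9/10})$, the mean of this error is $O_\delta(\sqrt N/\theta_0)$.

By Gaussian interpolation, $\frac d{dt}\E F(x^t)$ is half the sum of the expected second derivatives of $F$, weighted by (\ref{cov}). The second derivatives sum to zero, so the constant $\langle C,D\rangle$ drops out. The other term in (\ref{cov}) vanishes when $W=W'$. For $W\ne W'$,
\[
\frac{\partial^2F}{\partial x_{WU}\,\partial x_{W'U'}}=\theta\,\nu(W,U)\,\nu(W',U').
\]
Here $\nu$ draws $W$ as in Prop.~\ref{sym}, with $\mathcal H_0(W)=-\log\sum_Ue^{\theta x^t_{WU}}$, and then draws $U$ with probability proportional to $e^{\theta x^t_{WU}}$. Thus
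\[
\frac d{dt}\E F(x^t)=\frac\theta2\,\E\,\nu\big(\langle C-W^\top W',\,D-U^\top U'\rangle\big).
\]

The symmetric parts of the two matrices in the last expression are
\[
\tfrac12(W-W')^\top(W-W')\qquad\text{and}\qquad \tfrac12(U-U')^\top(U-U').
\]
Both are positive semidefinite, so their inner product is nonnegative. The antisymmetric parts contribute at least $-\sum_{i<j}|R_{ij}(W,W')|$. Each $\mathcal H_0(W)$ is $\sqrt2\,\theta$-Lipschitz in $(K,H,H')$, so Prop.~\ref{sym} applies uniformly in $t$. Integrating over $t$, we obtain
\[
\E_u\E F(x^1)\ge\E_u\E F(x^0)-o(\sqrt N).
\]
The expected min-max of $x^0$ is the difference of the two expectations on the right side of the theorem. Divide by $\sqrt N$ and let $N\to\infty$, then $\theta_0\to\infty$, and finally $\delta\to0$.
\end{proof}

\end{document}
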